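# The Communication Cost of Convergent Iterates for Nonconvex Problems with Inequality Constraints over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

Distributed methods for nonconvex problems usually guarantee that the limit points of the iterates are stationary, but not that the iterates converge. We determine how much communication the stronger guarantee costs. Two or more agents minimize a sum of private costs with Lipschitz gradients over a known compact convex set with nonempty interior in $\mathbb R^d$, $d\ge3$. Each agent knows its own cost completely and has unlimited computing power. If messages have a bounded number of bits, no method, even a randomized one, can both converge on every problem and guarantee a prescribed residual rate faster than $k^{-2/(d-1)}$ in $k$ rounds. If messages are real vectors of fixed length processed by Lipschitz maps, as in successive convex approximation with gradient tracking, the barrier is $k^{-4/(d-1)}$. Both barriers hold on every network, even for problems whose stationary points are all global minimizers. Both rates are attained, with convergent feasible iterates, over $B$-strongly connected time-varying networks when the agents know their indices, their number, $B$, and a smoothness bound. Thus the usual rate $k^{-1/2}$ is compatible with convergence exactly when $d\le5$ in the first model and $d\le9$ in the second. Higher orders of smoothness are also covered.

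## 1. Introduction

Many problems in networking, signal processing, and learning ask a group of agents to minimize a sum of private costs under common constraints, over links that change with time. The agents are expected to settle on one decision. For nonconvex costs, the available theory promises less.

In [2], Di Lorenzo and Scutari combined successive convex approximation with gradient tracking. In [1], Li, Gu, Wu, and Wu added an exact penalty for inequality constraints and called the resulting algorithm EPDA. Their Theorem 7 states that the agents agree asymptotically and that every limit point is stationary. Scutari and Sun [3] obtained a rate of order $k^{-1/2}$ for the stationarity residual over time-varying digraphs. These guarantees allow the iterates to wander forever. Convergence of the whole sequence is usually derived from a Kurdyka–Łojasiewicz inequality [4–6], and counterexamples are known for particular methods without it [4, 7].

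One may hope that better local computation repairs this defect. The framework of [1, 2] lets each agent build a surrogate from the whole of its cost function, and a single agent with unlimited computing power could announce a minimizer at once. The standard lower bounds do not rule this out, because they count oracle calls or restrict the form of the updates [8–11]. Bounds that count only communication are known for convex optimization [15] and for local search on graphs [16].

In this paper, we allow arbitrary local computation. The costs have Lipschitz derivatives up to order $m-1$, where $m\ge2$, and the feasible set is known, compact, convex, and has nonempty interior. We study methods with finite messages (type $a=1$) and methods with real messages and Lipschitz updates (type $a=2$). We make two contributions.

(i) For $d\ge3$ and every prescribed rate faster than $k^{-am/(d-1)}$, we construct a random problem on which each method of type $a$ almost surely either misses that rate or fails to converge. This is the main result. It holds even on a complete network.

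(ii) We give a deterministic method of each type that always converges and has rate $O(k^{-am/(d-1)})$ over $B$-strongly connected networks, provided the agents know their indices and the constants of the network and the problem class.

The closest earlier works are [12–14, 16]. Our algorithm builds on the trapping method of Bubeck and Mikulincer [12], in the trisecting form of Hollender and Zampetakis [13]. The latter finds an $\varepsilon$-KKT point in a cube with $O(\varepsilon^{-(d-1)/2})$ queries, and Zhou et al. [14] showed that this exponent is optimal for query algorithms with few adaptive rounds. These works fix one accuracy and do not require the outputs to converge. Babichenko, Dobzinski, and Nisan [16] proved communication lower bounds for finding a local optimum of a sum of two functions on a graph. We borrow from them the device of letting a location encode part of an agent's input. To our knowledge, no earlier work gives a communication lower bound for convergence of the iterates.

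Section 2 describes the model. Section 3 develops the algorithm, and Section 4 states the results. Section 5 constructs the hard problems, and Section 6 concludes. The proofs are in the Appendix.

## 2. Problem Statement and Preparations

*2.1. Problem Statement.* As in [1], $N\ge2$ agents solve

$$\min_{x\in\mathcal K}\ F(x):=\sum_{i=1}^N f_i(x)\qquad\text{s.t. } g(x)\le0. \tag{1}$$

Only agent $i$ knows $f_i$. All agents know $\mathcal K\subset\mathbb R^d$ and $g$. We write $\chi$ for the feasible set and $\Pi$ for the projection onto it. In round $k=1,2,\dots$, messages travel along the edges of a digraph $\mathcal G[k]$. The graph sequence is fixed and does not depend on the costs.

*2.2. Assumptions and Definitions.*

**Assumption 1.** For every $n\ge0$, the union of $\mathcal G[nB+1],\dots,\mathcal G[(n+1)B]$ is strongly connected.

**Assumption 2.** The set $\mathcal K$ is compact and convex, the components of $g$ are convex and continuous, and $\chi$ has nonempty interior. A closed cube $Q_0$ contains $\mathcal K$ in its interior. On $Q_0$, the partial derivatives of each $f_i$ of orders $0,\dots,m-1$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz.

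The integer $m\ge2$, the bound $\Lambda>0$, and the sets are fixed throughout. A *problem* is a choice of costs satisfying Assumption 2. The case $m=2$ is that of Lipschitz gradients.

**Definition 3** (residual). For $x\in Q_0$, let
$$R_F(x)=\|x-\Pi(x-\nabla F(x))\|. \tag{2}$$
A point is *stationary* if $R_F(x)=0$.

Under Slater's condition, these are the KKT points of (1).

**Definition 4** (method). In round $k$, each agent $i$ sends messages to its out-neighbors and then announces an estimate $x_i[k]\in\mathcal K$. Its messages and estimates are arbitrary measurable functions of the whole function $f_i$, the messages it has received, and a random seed. The seed is shared by all agents and is independent of the costs. The method may depend on the fixed data, including the graph sequence.

One real number can encode all of $f_i$, so the messages must be restricted.

**Definition 5** (types). A method is of *type 1* if each message is a string of $b$ bits, for some fixed $b$.

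A method is of *type 2* if each message lies in $\mathbb R^b$, for some fixed $b$, and the following hold.

(i) After each round, each agent holds a state in a metric space. Its estimate and its next messages are functions of this state. Its next state is a function of this state and the received messages, defined for all their values.

(ii) The initial state, the spaces, and these maps may depend arbitrarily on $f_i$, $k$, and the seed.

(iii) For each problem and seed there is $D\ge1$, independent of $k$, such that the maps are $D$-Lipschitz and the messages sent in round $k$ have norm at most $D^k$.

## 3. Development of Algorithm

The algorithm performs runs $\nu=1,2,\dots$ with accuracies $\varepsilon=2^{-\nu}$. Each run must locate an approximately stationary point, different runs must make consistent choices, and the necessary information must cross the network.

*3.1. Trapping by Distance Penalties.* Let $w_0$ be the side of $Q_0$, and put
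$$w_\ell=(2/3)^\ell w_0,\qquad \tau_\ell=\varepsilon w_02^{-\ell}/24.$$
At level $\ell$ of a run, the agents hold a cube $Q_\ell$ of side $w_\ell$, a nonempty compact set $P_\ell\subset\chi\cap Q_\ell$, and a convex penalty $\Psi_\ell$. They start with $P_0=\{x^\circ\}$, for a fixed interior point $x^\circ$ of $\chi$, and $\Psi_0=0$.

Let $Z_\ell$ consist of $P_\ell$ and all points of $\chi\cap Q_\ell$ on the $2d$ hyperplanes that trisect the edges of $Q_\ell$. Label the vertices of $Q_\ell$ by $v\in\{0,1\}^d$. Let $D_v\subset Q_\ell$ be the cube of side $w_\ell/2$ at vertex $v$, and define
$$V_v=\min\{F(x)+\varepsilon\Psi_\ell(x):x\in Z_\ell\cap D_v\},\qquad V=\min_vV_v, \tag{3}$$
with $V_v=\infty$ if the set is empty. Once a label $v$ is chosen, $Q_{\ell+1}\subset Q_\ell$ is the cube of side $w_{\ell+1}$ at vertex $v$, and
$$P_{\ell+1}=Z_\ell\cap D_v,\qquad \Psi_{\ell+1}=\Psi_\ell+(3/4)^\ell\operatorname{dist}(\cdot,D_v). \tag{4}$$
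As in Ekeland's principle [21], the penalties convert small errors in value into small errors in slope.

*3.2. Stabilizing the Choices.* The agents compute common estimates $\widehat V_v$, with $|\widehat V_v-V_v|\le\tau_\ell/8$ when $V_v$ is finite and $\widehat V_v=\infty$ otherwise. They keep the label $v$ used at level $\ell$ of the previous run if it exists and
$$\widehat V_v\le\min_{v'}\widehat V_{v'}+3\tau_\ell/4. \tag{5}$$
Otherwise, they choose the first label that minimizes $\widehat V$.

*3.3. Exchange of Information.* Apart from $x^\circ$, the set $Z_\ell$ lies in at most $2d(\ell+1)$ cubes of dimension $d-1$ and side $w_\ell$. Each agent in turn broadcasts a description of its cost on these cubes and at $x^\circ$, with uniform error at most $\tau_\ell/(8N)$. The descriptions determine the numbers $\widehat V_v$. They are padded to their worst-case length, so the schedule is fixed in advance.

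A nonnegative number is flooded in a slot of $(N-1)B$ rounds. The source sends the number in every round. Every other agent sends the largest value it has received during the slot, or zero if it has received none. By Assumption 1, each block of $B$ rounds informs a new agent until all are informed.

The type 1 version floods one bit per slot. The type 2 version splits a string of at most $L^2$ bits into $L$ words of $L$ bits. It floods each word as a multiple of $2^{-L}$ in $[0,1)$, and then waits $BL$ rounds.

## 4. Algorithm and Convergence Results

**Algorithm 1: Distributed trapping with stabilized choices.**

1. Every agent announces $x^\circ$ until the first run ends.
2. For $\nu=1,2,\dots$, set $\varepsilon=2^{-\nu}$ and $\ell=0$, and perform Steps 3 and 4.
3. While $w_\ell>\varepsilon$: exchange descriptions as in Section 3.3, choose a label as in Section 3.2, update by (4), and increase $\ell$.
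4. Output the lexicographically smallest point of $P_\ell$. Every agent announces it until the next run ends.

**Lemma 6.** *Under Assumptions 1 and 2, the output of run $\nu$ is feasible and has residual at most $C2^{-\nu}$, where $C$ does not depend on $\nu$ or on the problem.*

*Proof.* See Appendix (2). □

**Theorem 7.** *Let $d\ge2$ and $a\in\{1,2\}$. Suppose that Assumptions 1 and 2 hold and that the agents know their indices, $N$, $B$, $m$, and $\Lambda$. Then Algorithm 1 can be implemented as a deterministic method of type $a$ with $b=1$. All agents announce the same feasible sequence $x[k]$, this sequence converges to a stationary point, and*
$$R_F(x[k])\le Ck^{-am/(d-1)}\qquad(k\ge1),$$
*where $C$ does not depend on the problem.*

*Proof.* See Appendix (3). □

The main theorem shows that neither rate can be improved.

**Theorem 8.** *Let $d\ge3$ and $a\in\{1,2\}$, and let $\varepsilon_k>0$ satisfy $\varepsilon_k=o(k^{-am/(d-1)})$. There is a probability distribution on problems satisfying Assumption 2 with the following properties.*

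*(i) The cost $f_1$ is strongly convex, $f_2$ is strongly concave, and all other costs are zero. The stationary points form a line segment in the interior of $\chi$, and all of them are global minimizers.*

*(ii) For every graph sequence, every method of type $a$, and every agent $i$, with probability one either $x_i[k]$ does not converge or*
$$\limsup_{k\to\infty}\ \frac1{\varepsilon_k}\min_{1\le l\le k}R_F(x_i[l])=\infty. \tag{6}$$

*Proof.* See Section 5 and Appendix (6). □

By Fubini's theorem, each method has a fixed problem on which the alternative in (ii) holds almost surely. Taking $\varepsilon_k=k^{-q}$ and using Theorem 7 gives the following.

**Corollary 9.** *In the setting of Theorem 7, let $d\ge3$ and $q>0$. A method of type $a$ whose estimates, on every problem, almost surely converge and satisfy $\min_{l\le k}R_F(x_i[l])=O(k^{-q})$ exists if and only if $q\le am/(d-1)$.*

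**Remark 10.** (1) *On EPDA.* Suppose that the surrogates in [1] are uniformly strongly convex on $\mathcal K$ and have gradients that are uniformly Lipschitz in the base point on $\mathcal K$. Then the solution of the penalized subproblem is a Lipschitz function of the local state $(x_i,y_i)$. The consensus updates are also Lipschitz, once a projection onto $\mathcal K$ is inserted, and this projection does not change the actual run. The messages grow at most linearly. Hence EPDA is of type 2, however each agent derives its surrogate from its cost.

For example, let $m=2$ and $\alpha[k]=(k+1)^{-\omega}$ with $1/2<\omega<1$. Suppose a variant guarantees $\sum_k\alpha[k]R_F(x_i[k])^2<\infty$, an estimate of the kind in [1, (A.31)]. It then has rate $k^{-(1-\omega)/2}$, so it fails to converge on some problem whenever $d>1+8/(1-\omega)$.

(2) *On methods that need not converge.* Let $\nabla F$ be $L$-Lipschitz. A projected gradient step $x\mapsto x^+$ from $x\in\chi$, with step size $1/L$ and gradient error $\varepsilon$, satisfies
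$$F(x^+)\le F(x)-\tfrac L4\|x^+-x\|^2+\varepsilon^2/L,\qquad R_F(x^+)\le2L\|x^+-x\|+\varepsilon.$$
Broadcasting rounded gradients therefore gives residual $O(\varepsilon)$ in $O(\varepsilon^{-2}\log(1/\varepsilon))$ one-bit rounds, in every fixed dimension. The dependence of the exponent on $d$ in large dimensions is thus caused by the requirement of convergence.

## 5. The Hard Problems

Choose coordinates $(t,y)\in\mathbb R\times\mathbb R^{d-1}$ by $x=x^\circ+\rho(t,y)$, where $\rho\in(0,1]$ is so small that $\{\|(t,y)\|_\infty\le4\}\subset\chi$.

The minimizers will form a segment parallel to the $t$-axis. Stage $j$ of the construction tilts the objective in the $t$-direction near this segment, and the direction of the tilt alternates with $j$. Each of two agents removes half of the tilt on its own set of cells in the $y$-space. Exactly one cell belongs to both sets. Until that cell is found, a small residual is available only toward the low end of the tilt.

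The difficulty is to leave no stationary point at the low end outside the common cell. This needs a function that guides $y$ into that cell, although neither agent knows which cell it is.

Fix the following $C^\infty$ functions.

- $\Gamma:\mathbb R\to[0,\infty)$ is even and convex and vanishes exactly on $[-1,1]$. Put $G(y)=\sum_i\Gamma(y_i)$.
- $\zeta:\mathbb R^{d-1}\to[0,1]$ equals $1$ on $[-2,2]^{d-1}$ and has support in $(-3,3)^{d-1}$.
- $\beta:\mathbb R\to[0,\infty)$ vanishes on $(-\infty,-1]$, with $\beta'>0$ on $(-1,\infty)$ and $\beta'\ge1$ on $[-1/2,\infty)$.

*5.1. One Stage.* Let $M$ be a positive multiple of 3, and put $n=M^{d-1}$ and $\theta=1/(32M)$. A pair of sets $S,T\subset\{1,\dots,n\}$ is *admissible* if $|S|=|T|=n/3$ and $S\cap T$ has exactly one element, denoted by $u(S,T)$.

Slightly perturb a grid of spacing $1/(2M)$ to obtain points $c_1,\dots,c_n\in(-1/4,1/4)^{d-1}$ with distinct second coordinates $c_{u,2}$ and mutual $\ell_\infty$-distances greater than $8\theta$. Define
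$$W_S(y)=\frac12-\frac12\sum_{u\in S}\zeta\Big(\frac{y-c_u}{\theta}\Big). \tag{7}$$
Its derivatives of order at most $m$ are $O(M^m)$.

Give the subsets $S$ distinct codes $\alpha_S\in[0,\theta]$. Choose $\sigma\in(0,\theta/4]$ so small that the intervals $I_S=\alpha_S+[-3\sigma,3\sigma]$ are pairwise disjoint, and so are the intervals $I'_u=c_{u,2}+[-3\sigma,3\sigma]$.

Choose smooth functions $\psi_i$ ($i\ne2$) and $\varphi_T$ from $\mathbb R$ to $[-1/4,1/4]$, supported in $(-1/2,1/2)$, such that
$$\psi_i=c_{u,i}\ \text{ on } I'_u\ \text{ for all }u,\qquad \varphi_T=c_{u(S,T),2}\ \text{ on } I_S\ \text{ whenever $(S,T)$ is admissible}.$$
With $\pi(y)=y_1-\psi_1(y_2)$, define
$$H_S(y)=\Gamma\Big(\frac{\pi(y)-\alpha_S}\sigma\Big)+\sum_{i\ge3}\Gamma\Big(\frac{y_i-\psi_i(y_2)}\sigma\Big),\qquad
\widetilde H_T(y)=\Gamma\Big(\frac{y_2-\varphi_T(\pi(y))}\sigma\Big). \tag{8}$$
The first function pins $\pi(y)$ to the code of $S$. The second reads that code and pins $y_2$ to the common cell. This uses two $y$-coordinates, which is why $d\ge3$.

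These functions have large derivatives. We therefore choose $\eta>0$ so small that, for all $S$ and $T$, the derivatives of $\eta H_S$ and $\eta\widetilde H_T$ of orders $0,\dots,m$ are at most 1 on $[-3,3]^{d-1}$.

Finally, let $\mathcal O$ be the set of all points $c_u+\alpha_Se_1$, where $e_1$ is the first unit vector. The closed cubes of half-width $3\sigma$ around these points are disjoint and lie in $(-1/2,1/2)^{d-1}$.

**Lemma 11.** *Let $(S,T)$ be admissible. Put $u=u(S,T)$, $c=c_u+\alpha_Se_1$, $W=W_S+W_T$, and $H=H_S+\widetilde H_T$.*

*(i) $W\ge0$ everywhere, and $W(y)\ge1/2$ if $\|y-c_u\|_\infty\ge3\theta$.*

*(ii) If $\|y-c\|_\infty\le3\sigma$, then $W(y)=0$ and $H(y)=G((y-c)/\sigma)$.*

*(iii) $\nabla H(y)=0$ if and only if $\|y-c\|_\infty\le\sigma$.*

*(iv) If $|y_i|>1$, then $\nabla W(y)=0$ and $y_i\,\partial_iH(y)>0$.*

*Proof.* See Appendix (4). □

*5.2. Nesting the Stages.* Stage $j\ge1$ uses an integer $M_j$ and an admissible pair $(S_j,T_j)$. We attach the index $j$ to its parameters, and the functions in (7) and (8) are understood to belong to that stage. Put $u_j=u(S_j,T_j)$.

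Set $r_1=1$, $\mathcal C_1=\{0\}$, and
$$r_{j+1}=\sigma_jr_j,\qquad \mathcal C_{j+1}=\mathcal C_j+r_j\mathcal O_j.$$
By induction, the closed cubes of half-width $3r_j$ around the points of $\mathcal C_j$ are disjoint. We copy a function $\phi$ into all of them by
$$(E_j\phi)(y)=\sum_{z\in\mathcal C_j}(\zeta\phi)\Big(\frac{y-z}{r_j}\Big).$$
For amplitudes $s_j>0$, define
$$\begin{aligned}
f_{1,j}&=s_j\big[\beta((-1)^jt)\,E_jW_{S_j}(y)+\eta_jE_jH_{S_j}(y)\big],\\
f_{2,j}&=s_j\big[\beta((-1)^jt)\,E_jW_{T_j}(y)+\eta_jE_j\widetilde H_{T_j}(y)\big],\\
F_0&=s_0[\Gamma(t/2)+G(y)],\qquad F_j=F_{j-1}+f_{1,j}+f_{2,j}.
\end{aligned} \tag{9}$$
The copies that matter are centered at $z_1=0$ and $z_{j+1}=z_j+r_j(c_{u_j}+\alpha_{S_j}e_1)$. Put
$$y^{(j)}=\frac{y-z_j}{r_j},\qquad \mathcal N_j=\{|t|<3,\ \|y^{(j)}\|_\infty<2\},\qquad U_j=\{\|y^{(j)}-c_{u_j}\|_\infty\le3\theta_j\}.$$
The set $U_j$ is the hidden cell of stage $j$, and $\mathcal N_{j+1}\subset U_j$.

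*5.3. Choice of Parameters.* Let $\|f\|_m$ be the largest operator norm on $Q_0$ of a derivative of $f$ in $x$ of order $0,\dots,m$. Take $s_0\in(0,\rho]$, and suppose the parameters of the stages before $j$ are chosen.

Let $\Delta_j$ be the minimum of $R_{F_{j-1}}$ over $Q_0\setminus\mathcal N_j$ and over the finitely many choices of earlier admissible pairs. The proof of Lemma 12 shows inductively that $\Delta_j>0$. Put
$$\kappa_j=2^{-j-2}\min\{\Delta_1,\dots,\Delta_j,s_0,\dots,s_{j-1}\}.$$
The copies made by $E_j$ have disjoint supports. Hence $\|f_{1,j}\|_m$ and $\|f_{2,j}\|_m$ are at most $C_js_jM_j^m$, where $C_j\ge1$ depends on $r_j$ but not on $M_j$ or on the sets. We set
$$s_j=\frac{\kappa_j}{C_jM_j^m},\qquad k_j=\Big\lfloor\frac{(\gamma_jn_j)^{1/a}}{j}\Big\rfloor, \tag{10}$$
where $\gamma_j$ is the constant of Lemma A.3 for $\delta=2^{-j}$. We take $M_j$ so large that
$$k_j\ge j,\qquad j\,\varepsilon_{k_j}<s_j/4,\qquad 2^{-k_j}\le\rho r_j\theta_j. \tag{11}$$
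This is possible because, for fixed $j$, the number $k_j$ grows like $M_j^{(d-1)/a}$, and so $\varepsilon_{k_j}=o(M_j^{-m})$. None of these parameters depends on the pairs.

With $\lambda=\|F_0\|_m+s_0$, the costs are
$$f_1=F_0+\sum_jf_{1,j}+\lambda\|x\|^2,\qquad f_2=\sum_jf_{2,j}-\lambda\|x\|^2,\qquad f_i=0\quad(i\ge3). \tag{12}$$
Since $\sum_j\kappa_j\le s_0$, the series converge in $C^m(Q_0)$, the cost $f_1$ is strongly convex, and $f_2$ is strongly concave. Both have norm $O(s_0)$, so Assumption 2 holds if $s_0$ was taken small enough. The cost $f_1$ depends only on the sets $S_j$, and $f_2$ only on the sets $T_j$.

**Lemma 12.** *For every sequence of admissible pairs, $F=f_1+f_2$ has the following properties.*

*(i) Its stationary points form a segment $[-2,2]\times\{y^*\}$. They are global minimizers and lie in every $U_j$.*

*(ii) If $x\in Q_0\setminus U_j$ and $R_F(x)<s_j/4$, then $(-1)^jt<-1/2$.*

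*Proof.* See Appendix (5). □

## 6. Conclusions

For $d\ge3$, the best residual rate compatible with convergent iterates is $k^{-m/(d-1)}$ for finite messages and $k^{-2m/(d-1)}$ for real messages with Lipschitz updates. Better surrogates, shared randomness, and denser networks cannot improve these exponents.

The lower bound concerns infinitely many rounds, not all rounds, and does not cover $d=2$. Algorithm 1 serves to show that the bounds are sharp and is not proposed for practical use. Its constants grow quickly with $d$, and its type 2 version uses growing memory and precision.

## Appendix

**(1) Preliminaries.** We use two classical results.

**Lemma A.1** (Kolmogorov and Tikhomirov [19]). *Consider the functions on $[0,1]^{d-1}$ whose partial derivatives of orders $0,\dots,m-1$ are bounded by 1 and are 1-Lipschitz. Each can be described with uniform error $\tau$ using $C(1+\tau^{-(d-1)/m})$ bits, where $C$ depends only on $d$ and $m$.*

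**Lemma A.2** (Kalyanasundaram and Schnitger [17]; Razborov [18]). *There is $c_0>0$ with the following property. Suppose two parties hold $X,Y\subset\{1,\dots,n'\}$. Every public-coin protocol that distinguishes $X\cap Y=\emptyset$ from $|X\cap Y|=1$ with error at most $1/3$ exchanges at least $c_0n'$ bits in the worst case.*

We need a standard consequence. Sharper bounds for small success probabilities are in [20].

**Lemma A.3.** *For every $\delta\in(0,1)$ there is $\gamma>0$ with the following property, for all $n$ divisible by 3. Suppose a public-coin protocol, defined on all pairs of sets of size $n/3$, exchanges at most $\gamma n$ bits, after which one designated party lists at most $\gamma n$ elements. On a uniformly random admissible pair, the list contains $u(S,T)$ with probability at most $\delta$.*

*Proof.* Take $\gamma\le1/2$ and suppose the probability exceeds $\delta$. Then $\gamma n\ge1$. Given $X,Y\subset\{1,\dots,n'\}$ with $n'=n/3$, the parties form
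$$X\cup\{n'+i:i\notin X\},\qquad Y\cup\{2n'+i:i\notin Y\}.$$
These sets have size $n'$ and intersection $X\cap Y$. The parties apply a public random permutation. If $|X\cap Y|=1$, this produces a uniform admissible pair.

They run the protocol. The holder of the list sends the part of the list that lies in its own set, using at most $h(\gamma)n+1$ bits, where $h$ is the binary entropy. The other party says whether it holds one of these elements.

This test never reports a false intersection, and it detects a true one with probability greater than $\delta$. Repeating it $\lceil2/\delta\rceil$ times gives error below $1/3$, at a cost of at most $\lceil2/\delta\rceil(3\gamma+h(\gamma))n$ bits. For small $\gamma$, this contradicts Lemma A.2. □

Since $\Pi$ is nonexpansive, any two differentiable functions satisfy
$$|R_f(x)-R_{\tilde f}(x)|\le\|\nabla f(x)-\nabla\tilde f(x)\|. \tag{A.1}$$
In the coordinates of Section 5, we also have
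$$R_f(x)\ge\min\{\rho,\|\nabla f(x)\|\}\ge\min\{\rho,|\partial_tf(x)|\}\qquad\text{if }\|(t,y)\|_\infty\le3. \tag{A.2}$$
Indeed, either $x-\nabla f(x)\in\chi$, or its projection lies on $\partial\chi$, at distance at least $\rho$ from $x$. Also $|\partial_tf|\le\|\nabla f\|$ because $\rho\le1$.

**(2) Proof of Lemma 6.** Every chosen label satisfies (5), so $V_v\le V+\tau_\ell$. Put $J_\ell=\min_{P_\ell}(F+\varepsilon\Psi_\ell)$. The cubes $D_v$ cover $Q_\ell$, and the new penalty vanishes on the chosen one. Therefore
$$J_{\ell+1}\le\min_{Z_\ell}(F+\varepsilon\Psi_\ell)+\tau_\ell\le J_\ell+\tau_\ell. \tag{A.3}$$

Let $\ell^*$ be the final level, and take $z\in\chi\cap\partial Q_{\ell^*}$. Since $z\notin\partial Q_0$, there is a least $\ell$ with $z\in\partial Q_{\ell+1}$. Then $z$ lies on a face of $Q_{\ell+1}$ that is not contained in $\partial Q_\ell$. Hence $z\in Z_\ell$, and $\operatorname{dist}(z,D_v)\ge w_\ell/6$ for the label chosen at level $\ell$. Since $\varepsilon(3/4)^\ell w_\ell/6=4\tau_\ell$, inequality (A.3) gives
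$$F(z)+\varepsilon\Psi_{\ell^*}(z)\ge J_{\ell+1}+3\tau_\ell>J_{\ell+1}+\sum_{l>\ell}\tau_l\ge J_{\ell^*}.$$

Thus a minimizer $x^*$ of $F+\varepsilon\Psi_{\ell^*}$ over $\chi\cap Q_{\ell^*}$ lies in the interior of $Q_{\ell^*}$, and it is a local minimizer over $\chi$. The convex function $\Psi_{\ell^*}$ is 4-Lipschitz. So $x^*=\Pi(x^*-\nabla F(x^*)-\varepsilon\xi)$ for some $\|\xi\|\le4$, which gives $R_F(x^*)\le4\varepsilon$.

The output is feasible and lies within $\sqrt d\,\varepsilon$ of $x^*$. The Lipschitz constant of $R_F$ is bounded uniformly over all problems, and the claim follows. □

**(3) Proof of Theorem 7.** Here $C$ denotes constants that do not depend on the problem or on $\nu$.

*Rate.* Restrict $f_i$ to a $(d-1)$-dimensional cube of side $w_\ell$, subtract its Taylor polynomial of degree $m-1$ at a vertex, and rescale to the unit cube. The remainder, divided by $Cw_\ell^m$, satisfies the hypothesis of Lemma A.1. There are $O(\nu)$ levels, so the polynomial and the value $f_i(x^\circ)$ need $O(\nu)$ bits.

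Since $w_\ell^m/\tau_\ell\le C2^\nu(8/9)^\ell$, each description at level $\ell$ has length at most
$$C(\ell+1)\Big(\nu+\big(2^\nu(8/9)^\ell\big)^{(d-1)/m}\Big).$$
A string of length $p$ is broadcast in at most $Cp^{1/a}$ rounds. Summing over the levels, run $\nu$ takes at most $C2^{\nu(d-1)/(am)}$ rounds.

If $\nu\ge0$ runs are complete at round $k$, then $k\le C2^{\nu(d-1)/(am)}$. Lemma 6, together with $R_F(x^\circ)\le\operatorname{diam}\chi$, gives the rate.

*Type.* The first version is clearly of type 1. For the second, let the state after round $k$ be $(\xi_1,\dots,\xi_k)$, where $\xi_l$ is the maximum of zero and the messages received in round $l$. Use the metric $\max_l2^{k-l}|\xi_l-\xi_l'|$. Appending a new entry is 2-Lipschitz, and relaying a maximum is 1-Lipschitz.

An agent's estimate, and any word it sends as a source, depend only on $f_i$ and on completed broadcasts. Fix $f_i$ and $k$, and consider two states that occur in actual runs and give different values. They must disagree on a word of a completed broadcast. If that word has $L$ bits, some entries differ by at least $2^{-L}$ and are at least $L$ rounds old. So the two states are at distance at least 1.

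The values are bounded. These maps are therefore Lipschitz on the states that occur, with a constant independent of $k$. Extend them coordinatewise by McShane's theorem [22], and project the estimate onto $\mathcal K$. This verifies Definition 5.

*Convergence.* We show by induction on $\ell$ that the label at level $\ell$ is eventually constant. If the earlier labels are eventually constant, then so are $Q_\ell$, $Z_\ell$, and $\Psi_\ell$.

Each finite $V_v$ in (3) is then a minimum of affine functions of $\varepsilon$ with bounded slopes. It is concave and Lipschitz in $\varepsilon$, so it has a finite right derivative at zero. The same holds for $V$. Since $\tau_\ell$ is proportional to $\varepsilon$, the ratio $(V_v-V)/\tau_\ell$ has a limit $\vartheta_v\in[0,\infty]$ as $\nu\to\infty$.

A newly chosen label has ratio at most $1/4$. If it is chosen in a sufficiently late run, then $\vartheta_v<1/2$ and its ratio stays at most $1/2$ in all later runs. In those runs,
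$$\widehat V_v\le V+\tfrac58\tau_\ell\le\min_{v'}\widehat V_{v'}+\tfrac34\tau_\ell,$$
so the label is kept forever. This completes the induction.

For each $\ell$, all late outputs lie in one cube of side $w_\ell$. The sequence $x[k]$ is therefore Cauchy, and its limit is stationary because $R_F$ is continuous. □

**(4) Proof of Lemma 11.** The bumps in (7) have disjoint supports, and only the bump at $c_u$ occurs in both $W_S$ and $W_T$. This proves (i).

We have $H(y)=G(\Xi(y)/\sigma)$, where
$$\Xi(y)=\big(\pi(y)-\alpha_S,\ \ y_2-\varphi_T(\pi(y)),\ \ (y_i-\psi_i(y_2))_{i\ge3}\big).$$
This map is a composition of two shears and a translation, so it is a diffeomorphism of $\mathbb R^{d-1}$.

Suppose $\|y-c\|_\infty\le3\sigma$. Then $\|y-c_u\|_\infty\le2\theta$, so $W(y)=0$. Also $y_2\in I'_u$, so $\pi(y)=y_1-c_{u,1}\in I_S$ and $\varphi_T(\pi(y))=c_{u,2}$. Thus $\Xi(y)=y-c$, which proves (ii).

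The gradient of $H$ vanishes exactly on $\Xi^{-1}([-\sigma,\sigma]^{d-1})$. Since $\Xi$ is injective, this set is $c+[-\sigma,\sigma]^{d-1}$. This proves (iii).

For (iv), let $|y_i|>1$. All bumps vanish near $y$, so $\nabla W(y)=0$. If $i=1$, then $|\pi(y)|>3/4$ and $\varphi_T'(\pi(y))=0$. If $i=2$, then all derivatives $\psi_l'(y_2)$ vanish. In every case,
$$\partial_iH(y)=\sigma^{-1}\Gamma'(\Xi_i(y)/\sigma).$$
Since $|\Xi_i(y)-y_i|<1/2$, the number $\Xi_i(y)$ has the sign of $y_i$ and modulus greater than $\sigma$. This proves (iv). □

**(5) Proof of Lemma 12.** Put $\mu_0=s_0$ and $\mu_j=s_j\eta_j$. We prove two statements by induction on $j\ge0$:
$$F_j=s_0\Gamma(t/2)+\mu_jG(y^{(j+1)})\qquad\text{where }\|y^{(j+1)}\|_\infty\le3, \tag{A.4}$$
$$R_{F_j}(x)=0\ \Longrightarrow\ |t|\le2\ \text{ and }\ \|y^{(j+1)}\|_\infty\le1. \tag{A.5}$$
By compactness, (A.5) implies $\Delta_{j+1}>0$, as required in Section 5.3. For $j=0$, (A.4) is the definition, and (A.5) holds because $F_0$ is convex.

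Let $j\ge1$, and write $t'=(-1)^jt$ and $\hat y=y^{(j)}$. By (9) and the induction hypothesis, wherever $\|\hat y\|_\infty\le2$,
$$F_j=s_0\Gamma(t'/2)+\mu_{j-1}G(\hat y)+s_j\beta(t')W(\hat y)+\mu_jH(\hat y), \tag{A.6}$$
with $W$, $H$, and $c$ as in Lemma 11. Note that $y^{(j+1)}=(\hat y-c)/\sigma_j$. If $\|y^{(j+1)}\|_\infty\le3$, then $G(\hat y)=0$, and Lemma 11(ii) gives (A.4).

Outside $\mathcal N_j$, inequality (A.1) gives $R_{F_j}\ge\Delta_j-2\kappa_j>0$. So let $R_{F_j}$ vanish at a point of $\mathcal N_j$. By (A.2), the gradient of (A.6) vanishes there.

If $|\hat y_i|>1$ for some $i$, then Lemma 11(iv) gives $\hat y_i\,\partial F_j/\partial\hat y_i>0$, a contradiction. Hence $\|\hat y\|_\infty\le1$ and $\nabla G(\hat y)=0$. Next,
$$0=\partial_{t'}F_j=\tfrac12s_0\Gamma'(t'/2)+s_j\beta'(t')W(\hat y). \tag{A.7}$$
For $t'<-2$, the right side is negative. For $t'\ge-2$, both terms are nonnegative, so both vanish. Hence $|t|\le2$, and either $t'\le-1$ or $W(\hat y)=0$.

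In the first case $\beta(t')=0$. In the second case $\nabla W(\hat y)=0$, because $W\ge0$. Either way, the $\hat y$-gradient of (A.6) equals $\mu_j\nabla H(\hat y)$. Lemma 11(iii) now gives (A.5).

We pass to $F=\lim_jF_j$. By the choice of $\kappa_j$, for $j\ge1$ we have on $Q_0$
$$\|\nabla F-\nabla F_{j-1}\|\le\Delta_j/2,\qquad\|\nabla F-\nabla F_j\|\le s_j/4. \tag{A.8}$$
Thus $R_F\ge\Delta_j/2$ outside $\mathcal N_j$.

The cubes $\{\|y^{(j)}\|_\infty\le1\}$ are nested and shrink to a point $y^*$, so every stationary point lies in $(-3,3)\times\{y^*\}$. By (A.4), $F(t,y^*)=s_0\Gamma(t/2)$, so stationarity requires $|t|\le2$. Conversely, $F\ge0$ everywhere and $F=0$ on $[-2,2]\times\{y^*\}$. Since $\mathcal N_{j+1}\subset U_j$, statement (i) follows.

For (ii), the inequality $s_j/4<\Delta_j/2$ forces $x\in\mathcal N_j$. Since $x\notin U_j$, Lemma 11(i) gives $W(\hat y)\ge1/2$. If $t'\ge-1/2$, the derivative in (A.7) is at least $s_j/2$. Then (A.8) gives $\partial_{t'}F\ge s_j/4$, and (A.2) gives $R_F(x)\ge s_j/4$ because $s_j\le\rho$. This contradicts the hypothesis. □

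**(6) Proof of Theorem 8.** Draw the pairs $(S_j,T_j)$ independently, each uniformly among the admissible pairs, and use the costs (12). Statement (i) follows from Section 5.3 and Lemma 12(i).

Fix a graph sequence, a method, and an agent $i$. We claim that, almost surely,
$$\text{for all large }j,\qquad x_i[l]\notin U_j\quad\text{for }1\le l\le k_j. \tag{A.9}$$

For a given $j$, treat the seed and all pairs other than $(S_j,T_j)$ as public coins. Then $z_j$ is public. A party holding $S_j$ knows $f_1$ and simulates agent 1. A party holding $T_j$ knows $f_2$ and simulates the other agents. They simulate $k_j$ rounds.

For each simulated estimate of agent $i$, the party responsible for that agent lists the index $u$, if there is one, for which $\|y^{(j)}-c_u\|_\infty\le4\theta_j$. There is at most one such index per estimate. The list therefore has at most $k_j\le\gamma_jn_j$ elements.

*Type 1.* The simulation is exact and exchanges at most $2Nbk_j$ bits. By (10), this is at most $\gamma_jn_j$ once $j\ge2Nb$. If some $x_i[l]$ with $l\le k_j$ lies in $U_j$, then $u_j$ is listed.

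*Type 2.* Each real number passed between the parties is clipped to $[-2^{jk_j},2^{jk_j}]$ and rounded to a multiple of $2^{-jk_j}$. It then takes at most $4jk_j$ bits. The total is at most $8Nbjk_j^2$, which by (10) is at most $\gamma_jn_j$ once $j\ge8Nb$.

To bound the simulation error, fix the problem and the seed, and let $D$ be as in Definition 5, with the maximum norm on messages. For large $j$, the true messages lie in the clipping range, so clipping does not increase errors. The largest state error $\mathrm{err}_k$ after round $k$ satisfies $\mathrm{err}_0=0$ and
$$\mathrm{err}_k\le2D^2\big(\mathrm{err}_{k-1}+2^{-jk_j}\big).$$
Hence each simulated estimate has error at most $D(4D^2)^{k_j}2^{-jk_j}$, which is at most $2^{-k_j}$ for large $j$. By (11), this changes $y^{(j)}$ by at most $\theta_j$. So, for large $j$, a true estimate in $U_j$ again causes $u_j$ to be listed.

For both types and all $j\ge8Nb$, Lemma A.3 shows that $u_j$ is listed with probability at most $2^{-j}$. The Borel–Cantelli lemma proves (A.9).

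Now consider an outcome for which (A.9) holds and (6) fails. For all large $j$, there is $l_j\le k_j$ with
$$R_F(x_i[l_j])\le j\,\varepsilon_{k_j}<s_j/4.$$
By (A.9) and Lemma 12(i), every estimate has positive residual. Since $s_j\to0$, it follows that $l_j\to\infty$.

By (A.9) and Lemma 12(ii), the $t$-coordinate of $x_i[l_j]$ is below $-1/2$ for large even $j$ and above $1/2$ for large odd $j$. Therefore $x_i[k]$ does not converge. □

## References

[1] J. Li, C. Gu, Z. Wu, and C. Wu, "Distributed optimization methods for nonconvex problems with inequality constraints over time-varying networks," *Complexity*, 2017.

[2] P. Di Lorenzo and G. Scutari, "NEXT: in-network nonconvex optimization," *IEEE Transactions on Signal and Information Processing over Networks*, vol. 2, pp. 120–136, 2016.

[3] G. Scutari and Y. Sun, "Distributed nonconvex constrained optimization over time-varying digraphs," *Mathematical Programming*, vol. 176, 2019.

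[4] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM Journal on Optimization*, vol. 16, 2005.

[5] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Mathematical Programming*, vol. 137, 2013.

[6] A. Daneshmand, G. Scutari, and V. Kungurtsev, "Second-order guarantees of distributed gradient algorithms," *SIAM Journal on Optimization*, vol. 30, 2020.

[7] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Mathematical Programming*, vol. 195, 2022.

[8] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, 2020.

[9] H. Sun and M. Hong, "Distributed non-convex first-order optimization and information processing: lower complexity bounds and rate optimal algorithms," *IEEE Transactions on Signal Processing*, vol. 67, 2019.

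[10] "Gradient descent is optimal for nonconvex optimization when $d\ge7$," arXiv:2612.39689.

[11] "Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization," arXiv:2612.42959.

[12] S. Bubeck and D. Mikulincer, "How to trap a gradient flow," in *Proceedings of COLT*, 2020.

[13] A. Hollender and M. Zampetakis, "The computational complexity of finding stationary points in non-convex optimization," in *Proceedings of COLT*, 2023; arXiv:2310.09157.

[14] H. Zhou, A. Han, A. Takeda, and M. Sugiyama, "The adaptive complexity of finding a stationary point," arXiv:2505.09045.

[15] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *Journal of Complexity*, vol. 3, 1987.

[16] Y. Babichenko, S. Dobzinski, and N. Nisan, "The communication complexity of local search," in *Proceedings of STOC*, 2019.

[17] B. Kalyanasundaram and G. Schnitger, "The probabilistic communication complexity of set intersection," *SIAM Journal on Discrete Mathematics*, vol. 5, 1992.

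[18] A. A. Razborov, "On the distributional complexity of disjointness," *Theoretical Computer Science*, vol. 106, 1992.

[19] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Matematicheskikh Nauk*, vol. 14, no. 2, 1959.

[20] M. Braverman and A. Moitra, "An information complexity approach to extended formulations," in *Proceedings of STOC*, 2013.

[21] I. Ekeland, "On the variational principle," *Journal of Mathematical Analysis and Applications*, vol. 47, 1974.

[22] E. J. McShane, "Extension of range of functions," *Bulletin of the American Mathematical Society*, vol. 40, 1934.
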